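# Sample-and-Recompute: Deterministic 3-Ruling Sets in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kothapalli, Pai and Pemmaraju (FSTTCS 2020) used the sparsity created by sampling to compute ruling sets in few rounds of the low-memory MPC model. We ask whether this sparsity can save memory instead of rounds. In our setting the $n$-node input graph is read-only and only writable bits are counted. For $\beta$-ruling sets with constant $\beta$, the best published bound we know is the $O(\log^2 n)$ inherited from maximal independent set (MIS) algorithms.

We show that a 3-ruling set of any graph can be computed deterministically in $O(\log n)$ space, and hence in polynomial time. A 2-ruling set can be computed deterministically in $O(\log^{5/4} n)$ space, and in $O(\log n)$ space if the maximum degree is $2^{O(\sqrt{\log n})}$.

The results for general graphs rest on a *Sample-and-Recompute Simulation Theorem*. It approximates $\sqrt{\log n}$ dependent iterations of a fractional sparsification process within the space ordinarily needed for one.

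## 1 Introduction

A *$\beta$-ruling set* of a graph is an independent set that has a member within distance $\beta$ of every node. The case $\beta=1$ is an MIS. Much of the work on ruling sets measures what is gained by letting $\beta$ be a larger constant.

Kothapalli, Pai and Pemmaraju [17] measured this gain in the Massively Parallel Computation (MPC) model with $n^\varepsilon$ memory per machine. Their Sample-and-Gather method applies to algorithms in which only a sparse sample of the nodes is active. It copies the sampled part of each node's neighborhood to one machine, which then simulates many rounds at once. These copies take memory, and the results depend on how much is available. For a graph with $m$ edges and maximum degree $\Delta$, consider three budgets.

- **Total memory $\tilde O(m+n^{1+\varepsilon})$.** A 2-ruling set takes $\log^{1/6}\Delta\cdot\mathrm{poly}(\log\log n)$ rounds [17].
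- **Total memory $\tilde O(m)$.** Less can be gathered, and the exponent obtained in [17] rises to $1/4$.
- **Polylogarithmically many bits beside a read-only input.** Not even one bit per node can be stored, so a node's status must be recomputed whenever it is needed. Luby's deterministic MIS algorithm [19] can be run this way in $O(\log^2 n)$ space.

We know of no work on ruling sets under the third budget. The natural attempt is to recompute the Sparsify procedure [18, 5], on which [17] is built. It uses about $\log^{1/\beta}n$ iterations, and each needs a node name and a random seed of at least $\log n$ bits. This suggests space about $\log^{1+1/\beta}n$, which is superlogarithmic for every constant $\beta$.

> *Can the sparsity that lets many iterations share one communication phase also let them share one word of memory? In particular, is there a constant $\beta$ for which $\beta$-ruling sets can be computed in deterministic logarithmic space?*

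### 1.1 Main Results

The answer is yes. All our algorithms are deterministic and uniform.

1. A 3-ruling set of any graph can be computed in $O(\log n)$ space (Theorem 13). One consequence is a logarithmic-space 6-approximation for metric $k$-center (Corollary 14).
2. A 2-ruling set can be computed in $O(\log n)$ space when $\Delta\le 2^{O(\sqrt{\log n})}$ (Theorem 10). For arbitrary graphs, $O(\log^{5/4}n)$ space suffices (Theorem 11). We do not claim polynomial time for the latter algorithm.

**Technical Contributions.** We must avoid storing a node name and a seed for each iteration. The Simulation Theorem (Theorem 4) does both for a smooth, fractional version of Sparsify.

To avoid names, its recursion moves only along edges of a sparse sampled graph. The node it came from is then identified by a short rank in a neighbor list. The sample is given by two hash functions, which are changed reversibly as the recursion descends.

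To avoid seeds, every estimate uses the same short list of shifts of these hash functions. This looks circular, since the sampled graph depends on earlier estimates and therefore on the list. We bound every count from above and below by counts that do not depend on the list.

The fractional weights must then be rounded with $O(\log n)$ random bits. The load-balancing hash functions of [7] use $O(\log n\log\log n)$. We instead take several weakly random samples, and when two of them overload each other, we delete from the one that causes the larger overload (Theorem 8).

### 1.2 Other Related Work

Fast parallel MIS algorithms go back to the 1980s [1, 19]. Biswas, Raman and Saurabh [6] study the read-only model and give an MIS algorithm with $O(\Delta\log n)$ space. Ruling sets have been derandomized in MPC [22, 12], and recent distributed algorithms are nearly optimal on graphs of low arboricity [4]. These ruling set algorithms keep a state for every node.

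Several of our ingredients come from earlier work.

- Recursing on one shared node register follows Reingold [23].
- Reusing a seed across the levels of a recursion, by comparing with an ideal computation, follows Saks and Zhou [24].
- Drawing many short indices into one pseudorandom list follows Nisan and Zuckerman [21].
- Recursive evaluation on sampled neighborhoods appears in local computation algorithms [11, 16, 10], where it saves queries. Paying for a large fan-out with a long jump between iterations is an idea of Ghaffari [10].
- Lemma 9 is Ghaffari's MIS algorithm [9], which was analyzed under pairwise independence in [8]. We include a proof of the version we need.
- Lemma 12 is in the spirit of the degree reduction in [3], and Theorem 11 uses a delay-sequence argument as in packet routing [25].

### 1.3 Technical Preliminaries

**Model and notation.** The input is read-only and the output is write-only. We use the standard fact that space bounds add, up to a constant factor, when we compose algorithms whose outputs have length bounded by a fixed polynomial in $n$. Each step may therefore treat the output of the previous step as input.

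The node set is $V=\{1,\dots,n\}$, and $n$ exceeds a sufficiently large constant. Logarithms are binary. Throughout,
$$L=\lceil\log n\rceil,\qquad r=\lceil\sqrt L\,\rceil .$$
We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and $X(A)=\sum_{u\in A}X(u)$. A set *dominates* $v$ if it meets $N[v]$. A *fixed-point number* is a multiple of $2^{-2L}$.

**Pseudorandomness.** We use two known constructions.

**Lemma 1** ([13, 15]). *Let $\Omega=\{1,\dots,n^{O(1)}\}$, let $2^{-O(r)}\le\varepsilon\le 1/L$, and let $c$ be a constant. There is a family of $n^{O(1)}$ lists of elements of $\Omega$, each of length $\varepsilon^{-O(1)}$, with the following property. For every $\phi:\Omega\to[0,1]$, on all but an $n^{-c}$ fraction of the lists, the average of $\phi$ is within $\varepsilon$ of its average on $\Omega$. Any entry of any list can be computed in $O(\log n)$ space.*

This is the sampler form of the extractor of Guruswami, Umans and Vadhan [13], whose linear-space implementation is given in [15]. That extractor takes $3s$ bits of min-entropy $2s$ and a seed of $O(\log(s/\varepsilon))$ bits, and outputs $s$ bits with error $\varepsilon/2$. Each $3s$-bit string defines a list indexed by the seeds, and at most a $2^{1-s}$ fraction of the lists err on $\phi$ by more than $\varepsilon/2$. Take a large $s=O(\log n)$ and reduce the output modulo $|\Omega|$.

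**Lemma 2** ([20, 2]). *From a seed of $\sigma=O(kb+\log\log n+\log(1/\delta))$ bits one can generate $n$ strings of $b$ bits, any $k$ of which are within total variation distance $\delta$ of uniform. Each string can be computed in $O(\sigma+\log n)$ space.*

**Naming nodes by rank.** Suppose that a recursion moves along edges, and that the input divides the nodes into classes. Only the starting node has to be stored in full. Each later node can be stored as its class and its rank among the preceding node's neighbors in that class. The current node is recovered by retracing the path in $O(\log n)$ scratch space.

**Lemma 3.** *Let $I_1,\dots,I_J$ be independent sets and let $\lambda\ge2$. Suppose that for $s<t$, each node of $I_t$ has at most $\lambda^{t-s+1}$ neighbors in $I_s$. Then an MIS of the graph induced by $\bigcup_t I_t$ can be computed in $O(\log n+J\log\lambda)$ space.*

*Proof.* Assign each node to the first set containing it. Keep a node exactly when none of its neighbors in earlier sets is kept. This defines an MIS, which we evaluate recursively. A call from $I_t$ to $I_s$ stores $t-s$ and a rank, in $O((t-s)\log\lambda)$ bits. These costs telescope along the stack. ∎

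## 2 The Sample-and-Recompute Simulation

In Sparsify, a node multiplies its sampling probability by $f$ in every iteration until it is dominated. We replace this abrupt stop by a gradual one.

Fix an integer $f$ with $2\le f\le 2^r$ and fixed-point weights $X_0:V\to[2^{-L},f]$. The *weight process* is
$$D_t(v)=X_t(N[v]),\qquad C_t(v)=\min\{f,\,1+D_t(v)\},\qquad X_{t+1}(v)=\frac{f\,X_t(v)}{C_t(v)}.$$
We have $X_t\le X_{t+1}\le fX_t$. Since $X_t(v)\le D_t(v)$, no weight ever exceeds $f$. The increments $x_t=X_t-X_{t-1}$ satisfy
$$C_t(v)=\min\{f,\ C_{t-1}(v)+x_t(N[v])\},\qquad\quad x_t(u)>0\ \Longrightarrow\ D_{t-1}(u)<f. \tag{1}$$
So to update $C_t(v)$ it is enough to see those neighbors whose own neighborhoods are light.

**Theorem 4 (Sample-and-Recompute Theorem).** *There is a deterministic $O(\log n)$-space algorithm that takes $G$, $f$ and $X_0$ as above and outputs, for every $v\in V$ and $t\le r$, a fixed-point number in $[2^{-L},f]$ approximating $X_t(v)$ with relative error at most $2^{-r}$.*

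*Proof.* We describe two mutually recursive procedures. Claim 5 bounds their space and Claim 6 bounds their error. Set
$$\varepsilon_t=8^t\,2^{-4r},\qquad \eta=\frac{\varepsilon_0}{4f},\qquad B=\frac{20rf^2}{\eta}.$$
Let $P$ be a prime in $[n/\eta,\,2n/\eta]$ and put $U=P/(2f)$. Note that $B=2^{O(r)}$ and $P=n^{O(1)}$.

A *hash* is an affine map $z:\mathbb Z_P\to\mathbb Z_P$, with values read as integers in $[0,P)$. A node $v$ is *$(c,t)$-sampled by $z$* if $z(v)<cUX_t(v)$.

To *lower $z$ at $v$*, let $a=z(v)\bmod 4f$ and replace $z$ by $(z-a)(4f)^{-1}$, computed modulo $P$. The new value at $v$ is $\lfloor z(v)/(4f)\rfloor$, and storing $a$ lets us undo the operation. Since $X_t\le fX_{t-1}$,
$$\text{if $v$ is $(4,t)$-sampled by $z$, then $v$ is $(1,t-1)$-sampled by $z$ lowered at $v$.} \tag{2}$$

Fix a list $\Lambda$ from the family of Lemma 1, with $\Omega=\mathbb Z_P^3$ and error $\eta/B$. Its length is $2^{O(r)}$. Given a node $v$, hashes $z,z'$ and $\omega\in\mathbb Z_P^3$, define the shifted hashes
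$$z_\omega(w)=z(w)+\omega_1(w-v),\qquad z'_\omega(w)=z'(w)+\omega_2w+\omega_3 .$$
The first shift leaves the value at $v$ unchanged.

The procedure $\mathrm{Edge}_t(v,u,z,z')$ accepts or rejects. The procedure $\mathrm{Weight}_t(v,z,z')$ returns either $\bot$ or estimates $(\hat X_t,\hat C_t)$ of $(X_t(v),C_t(v))$. From any estimates returned by $\mathrm{Weight}_{t-1}$ at a node, we form
$$\hat X_t=f\hat X_{t-1}/\hat C_{t-1},\qquad \hat x_t=\hat X_t-\hat X_{t-1}$$
for that node. All estimates are rounded to fixed point. Different calls at the same node may give different estimates.

At level $0$, $\mathrm{Weight}_0$ returns the exact values. $\mathrm{Edge}_0$ accepts exactly when $u\in N[v]$ and $v,u$ are $(16,0)$-sampled by $z,z'$ respectively. For $t\ge1$ the procedures are as follows.

> **Algorithm 1: $\mathrm{Edge}_t(v,u,z,z')$**
>
> Let $y$ be $z$ lowered at $v$, and let $y'$ be $z'$ lowered at $u$.
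>
> 1. Reject if $\mathrm{Edge}_{t-1}(v,u,y,y')$ rejects.
> 2. Reject if $\mathrm{Edge}_{t-1}(v,u',y,y')$ accepts for at least $B$ nodes $u'<u$. Otherwise call $\mathrm{Weight}_{t-1}(v,y,y')$. Reject if it returns $\bot$ or if $z(v)\ge 8U\hat X_t(v)$.
> 3. Perform Step 2 with $(v,z,y)$ and $(u,z',y')$ exchanged.
> 4. Accept. Report that $u$ *counts* if $z'(u)<U\hat x_t(u)$.

> **Algorithm 2: $\mathrm{Weight}_t(v,z,z')$**
>
> Let $y$ be $z$ lowered at $v$.
>
> 1. Call $\mathrm{Weight}_{t-1}(v,y,z')$. Return $\bot$ if it does, or if $z(v)\ge 2U\hat X_t(v)$.
> 2. For each $\omega\in\Lambda$, let $Z(\omega)$ be the number of nodes $u$ for which $\mathrm{Edge}_t(v,u,z_\omega,z'_\omega)$ accepts and reports that $u$ counts. Let $\hat d$ be $2f$ times the average of $\min\{B,Z(\omega)\}$ over $\Lambda$.
> 3. Repeat the call in Step 1. Return $\hat X_t$ and $\hat C_t=\min\{f,\hat C_{t-1}+\hat d\}$.

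**Claim 5.** *For every list $\Lambda$ and every $t\le r$, both procedures run in $O(\log n)$ space.*

*Proof.* By induction, $\mathrm{Edge}_t$ accepts $(v,u,z,z')$ if and only if it accepts $(u,v,z',z)$.

All calls share two node registers, two hash registers, the index of $\Lambda$, and $O(\log n)$ bits of scratch space. We maintain that $\mathrm{Edge}$ restores all four registers, and that $\mathrm{Weight}$ restores all but the second node register. A lowering is undone from its stored digit. A shift is undone from $v$ and the position of $\omega$ in $\Lambda$.

In Step 2 of $\mathrm{Edge}_t$, decrement the second node register from $u$ and count the nodes accepted by $\mathrm{Edge}_{t-1}$. If the count reaches $B$, move back up by $B$ accepted nodes. This ends at $u$, which was accepted in Step 1.

Otherwise the scan ends with a count $\ell<B$. The second node register is now free for the call to $\mathrm{Weight}_{t-1}$. From its answer we keep only the outcomes of the comparisons in Steps 2 and 4. We then recover $u$ as the $(\ell+1)$-st accepted node. By symmetry, the same method works in Step 3.

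In $\mathrm{Weight}_t$, the second node register is the loop variable $u$. Step 3 repeats the first call so that its answer need not be kept during Step 2.

Hence a suspended call keeps only its level, two digits, a position in $\Lambda$, and a constant number of flags and counters bounded by $B|\Lambda|$. This is $O(r)$ bits. The recursion has depth at most $2r+1$, so the stack takes $O(r^2)=O(\log n)$ bits. ∎

We next define bounds on $Z(\omega)$ that do not involve $\Lambda$. Given $(v,u,z,z')$, let $z_k$ be $z$ lowered $k$ times at $v$, and let $z'_k$ be $z'$ lowered $k$ times at $u$. Call the tuple *$t$-uncrowded* if for each $k=1,\dots,t$:

- fewer than $B$ nodes of $N[v]\setminus\{u\}$ are $(16,t-k)$-sampled by $z'_k$, and
- fewer than $B$ nodes of $N[u]\setminus\{v\}$ are $(16,t-k)$-sampled by $z_k$.

For $t\ge1$, put $\gamma=5\varepsilon_{t-1}$ and $x^\pm=x_t\pm\gamma X_t$. For each $(t,v,z,z')$ define
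$$\begin{aligned}
Z^+(\omega)&=\#\{u\in N[v]: z'_\omega(u)<Ux^+(u)\},\\
Z^-(\omega)&=\#\{u\in N[v]: z'_\omega(u)<Ux^-(u)\text{ and }(v,u,z_\omega,z'_\omega)\text{ is $t$-uncrowded}\}.
\end{aligned}$$
There are at most $2rnP^4$ such functions, and none depends on $\Lambda$. Call $\Lambda$ *good* if, for each of them, the average of $\min\{B,Z^\pm\}$ on $\Lambda$ is within $\eta$ of its average on $\mathbb Z_P^3$. For a large enough constant $c$ in Lemma 1, more than half of the lists are good.

**Claim 6.** *If $\Lambda$ is good, the following hold for all $t\le r$ and all arguments.*

- *(a) If $\mathrm{Edge}_t$ accepts, then $u\in N[v]$ and $v,u$ are $(16,t)$-sampled by $z,z'$ respectively.*
- *(b) $\mathrm{Edge}_t$ accepts if $u\in N[v]$, the nodes $v,u$ are $(4,t)$-sampled by $z,z'$ respectively, and the tuple is $t$-uncrowded.*
- *(c) $\mathrm{Weight}_t$ does not return $\bot$ if $v$ is $(1,t)$-sampled by $z$. Whenever it returns estimates, both have relative error at most $\varepsilon_t$.*

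*Proof.* The case $t=0$ is immediate. Let $t\ge1$ and assume the claim for $t-1$. Rounding adds relative error at most $2^{-L}\le\varepsilon_0$. So all estimates formed from an answer of $\mathrm{Weight}_{t-1}$ satisfy
$$|\hat X_t-X_t|\le4\varepsilon_{t-1}X_t\le X_t/2,\qquad x^-\le\hat x_t\le x^+. \tag{3}$$

Part (a) follows from Step 1, the thresholds in Steps 2 and 3, and (3).

For (b), the lowered tuple is $(t-1)$-uncrowded, and by (2) both nodes are $(1,t-1)$-sampled. So Step 1 passes, and neither call to $\mathrm{Weight}_{t-1}$ returns $\bot$. Both counts stay below $B$, by (a) for $t-1$ and the case $k=1$ of uncrowdedness. Both threshold tests pass by (3).

The first sentence of (c) also follows from (2) and (3). Now suppose that Step 1 of $\mathrm{Weight}_t$ passes. By (3), $\hat X_t$ is accurate enough and $v$ is $(4,t)$-sampled by $z$. Hence $v$ is $(4,t)$-sampled by every $z_\omega$. It remains to bound the error of $\hat C_t$.

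If $C_{t-1}(v)=f$, then $C_t(v)=f$ and $\hat C_{t-1}\le\hat C_t\le f$, so we are done. Otherwise $D_{t-1}(v)<f$, and $D:=D_t(v)<f^2$. Write $d=x_t(N[v])$. Parts (a) and (b) for $t$, together with (3), give
$$Z^-(\omega)\le Z(\omega)\le Z^+(\omega)\qquad\text{for all }\omega. \tag{4}$$

Let $\omega$ be uniform in $\mathbb Z_P^3$. The values of $z'_\omega$ are uniform and pairwise independent, so
$$\mathbb E Z^+\le\frac{d+\gamma D}{2f}+\eta\le f,\qquad \mathbb E[(Z^+)^2]\le2f^2. \tag{5}$$

For a lower bound, fix $u\in N[v]$ with $x^-(u)>0$. By (1), $D_s(u)<f$ for all $s<t$, and the same holds for $v$. Condition on $z'_\omega(u)$. This fixes all digits used in lowering $z'_\omega$ at $u$. The digits used in lowering $z_\omega$ at $v$ do not depend on $\omega$.

After any number of lowerings, the first hash is therefore still uniform at each node other than $v$, and the second at each node other than $u$. So each of the $2t$ counts in the definition of uncrowdedness has conditional mean at most $16f/(2f)+n/P\le9$. By Markov's inequality, the tuple is crowded with conditional probability at most $18r/B$. Using (5) and $\min\{B,Z^-\}\ge Z^--(Z^+)^2/B$, we get
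$$\mathbb E\min\{B,Z^-\}\ \ge\ \frac{d-\gamma D}{2f}-\frac{18rf}{B}-\frac{2f^2}{B}\ \ge\ \frac{d-\gamma D}{2f}-\eta. \tag{6}$$

Since $\Lambda$ is good, (4)–(6) give $|\hat d-d|\le\gamma D+4f\eta=5\varepsilon_{t-1}D+\varepsilon_0$. Thus $\hat C_{t-1}+\hat d$ approximates $C_{t-1}(v)+d=1+D$ with relative error at most $6\varepsilon_{t-1}$. Capping both numbers at $f$ does not increase the relative error. After rounding it is at most $7\varepsilon_{t-1}\le\varepsilon_t$. ∎

Every node is $(1,t)$-sampled by the zero hash. So for a good list, $\mathrm{Weight}_t(v,0,0)$ approximates $X_t(v)$ with relative error at most $\varepsilon_r=2^{-r}$. We output the median answer over all lists, reading $\bot$ as $0$, and clip it to $[2^{-L},f]$. The median of polynomially many logspace-computable numbers can be found in logarithmic space by counting. ∎

## 3 Small-Space 2-Ruling Set Algorithms

The general algorithm has three parts. We first turn the weight process into a sparse dominating set. We then describe a local MIS algorithm with a short seed. Finally, we run that algorithm on the dominating set.

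### 3.1 Simulating Sparsify in small space

Fix an integer $h$ with $L^{1/4}\le h\le r$, and set
$$f=2^h,\qquad R=\lceil 2L/h\rceil .$$
Then $f^R\ge 2^{2L}\ge n^2$, and for large $n$ the value $f$ exceeds any fixed polynomial in $R$.

**Lemma 7.** *In $O(L^{3/2}/h)$ space one can compute weights $Y_t:V\to[2^{-L},f]$ and sets $V_t\subseteq V$, for $0\le t\le R$, such that:*

- *(i) if $u\in V_s$, then $Y_t(N[u])\le f^{3(|t-s|+1)}$ for all $t$;*
- *(ii) every node $v$ has an index $s$ with $Y_s(N[v]\cap V_s)\ge1/f$.*

*Proof.* Start from $Y_0\equiv2^{-L}$. Apply Theorem 4 a total of $\lceil R/r\rceil$ times, each time starting from the last weights computed. This takes $O(LR/r)=O(L^{3/2}/h)$ space. With $\delta=4\cdot2^{-r}$, the resulting weights satisfy
$$Y_{t+1}(v)=(1\pm\delta)\,\frac{f\,Y_t(v)}{\min\{f,\,1+Y_t(N[v])\}}. \tag{7}$$
Let $V_t=\{u:Y_t(N[u])\le f^3\}$. By (7), consecutive weights differ by a factor of at most $f^2$ in either direction. This gives (i).

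Suppose that (ii) fails for $v$. As $V_0=V$, we have $Y_0(N[v])<1/f$. A node $u\notin V_{t+1}$ has $Y_t(N[u])>f$, so $Y_{t+1}(u)\le(1+\delta)Y_t(u)$. Hence
$$Y_{t+1}(N[v])\le(1+\delta)Y_t(N[v])+1/f .$$
It follows that $Y_t(N[v])\le(R+1)(1+\delta)^R/f\le1$ for all $t\le R$. By (7), the weight of $v$ then grows by a factor greater than $\sqrt f$ in every step. So $Y_R(v)>2^{-L}f^{R/2}\ge1$, a contradiction. ∎

A *$\lambda$-layered dominating set* is a sequence of disjoint sets $Q_0,\dots,Q_R$ whose union dominates every node, such that for all $s,t$ each node of $Q_s$ has at most $\lambda^{|t-s|+1}$ neighbors in $Q_t$.

**Theorem 8.** *For $L^{1/4}\le h\le r$, an $f^{19}$-layered dominating set can be computed deterministically in $O(L^{3/2}/h)$ space.*

*Proof.* We round the output of Lemma 7 in $O(L)$ further space. Let $P$ be a prime in $[2^L,2^{L+1}]$, and let $\Omega$ be the set of polynomials of degree at most two over $\mathbb Z_P$. For $a\in\Omega$ put
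$$q_t(u)=\min\{1,f^3Y_t(u)\},\qquad S_t(a)=\{u\in V_t: a(u)<Pq_t(u)\}.$$
For uniform $a$, the values $a(u)$ are 3-wise independent. A node $u\in V_t$ lies in $S_t(a)$ with probability between $q_t(u)$ and $2q_t(u)$.

For a pair of layers $s,t$, write $k=|t-s|+1$. We define two ways to lose a node $w\in S_s(a)$.

- It is *overloaded* if $|N(w)\cap S_t(a)|\ge f^{18k}$ for some $t$.
- It is *struck by* $b\in\Omega$ if, for some $t$ and some $u\in N(w)\cap S_t(b)$,
$$|N(u)\cap S_s(a)|\ \ge\ \max\{f^{18k},\ |N(w)\cap S_t(b)|\}.$$

Take $J=3R$ seeds $a_1,\dots,a_J$. A node *survives* in $S_s(a_i)$ if it is not overloaded there and is not struck by any $a_j$ with $j\ne i$. Let $Q_s$ consist of the nodes that survive in some $S_s(a_i)$, keeping each node only in its first layer.

*Degrees.* Let $w$ survive in $S_s(a_i)$, and let a neighbor $u$ survive in $S_t(a_j)$. We claim that $|N(w)\cap S_t(a_j)|<f^{18k}$. For $i=j$, this holds because $w$ is not overloaded. For $i\ne j$, consider the larger of $|N(w)\cap S_t(a_j)|$ and $|N(u)\cap S_s(a_i)|$. If it reached $f^{18k}$, one of $u,w$ would be struck. So for any choice of seeds, $w$ has at most $Jf^{18k}\le f^{19k}$ neighbors in $Q_t$.

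*Losses from one seed.* Fix $b$, choose $a$ uniformly, and condition on $w\in S_s(a)$. The other values of $a$ remain uniform and pairwise independent. By Lemma 7(i), $|N(w)\cap S_t(a)|$ has mean at most $2f^{3k+3}\le f^{7k}$. By Markov's inequality and a union bound over $t$, the node $w$ is overloaded with probability at most $f^{-3}$.

Similarly, for $u\in N(w)\cap V_t$, the count $|N(u)\cap S_s(a)|$ is $1$ plus a sum of pairwise independent indicators with mean at most $f^{7k}$. Its second moment is at most $2f^{14k}$. The number $\alpha=|N(w)\cap S_t(b)|$ is fixed. So layer $t$ causes $w$ to be struck with probability at most
$$\alpha\cdot\frac{2f^{14k}}{\max\{f^{18k},\alpha\}^2}\ \le\ 2f^{-4}.$$
Summing over $t$, the node $w$ is struck by $b$ with probability at most $f^{-3}$. This bound holds for every $b$.

*Domination.* Fix $v$, take $s$ from Lemma 7(ii), and let $A=N[v]\cap V_s$. If some $w\in A$ has $q_s(w)=1$, replace $A$ by $\{w\}$. Let $\mu=\mathbb E|A\cap S_s(a)|$. Either this count is constant or $\mu\ge f^2$.

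Let $\mathrm{Bad}(v,b)$ be the set of seeds $a$ for which one of the following holds:

- $A\cap S_s(a)$ has fewer than $\mu/2$ nodes;
- at least $\mu/f$ of its nodes are overloaded;
- at least $\mu/f$ of its nodes are struck by $b$.

By the inequalities of Chebyshev and Markov, $\mathrm{Bad}(v,b)$ has density at most $(4+1+1)/f^2$. Suppose that some $i$ satisfies $a_i\notin\mathrm{Bad}(v,a_j)$ for all $j\neq i$. Then fewer than $J\mu/f\le\mu/2$ nodes of $A\cap S_s(a_i)$ are lost, so $v$ is dominated.

There are only polynomially many sets $\mathrm{Bad}(v,b)$. Lemma 1 therefore gives a list of length $f^{O(1)}$ on which each of them has density at most $7/f^2$. Draw $a_1,\dots,a_J$ independently from this list.

If $v$ is not dominated, there is a map $\pi$ on $\{1,\dots,J\}$ without fixed points such that $a_i\in\mathrm{Bad}(v,a_{\pi(i)})$ for all $i$. Fix such a map. The graph with edges $\{i,\pi(i)\}$ has at most one cycle per component, so it is 3-colorable. Some color class has at least $J/3$ indices, and $\pi$ maps each of them outside the class. Once the seeds outside the class are fixed, the events for these indices are independent. A union bound over $\pi$ gives
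$$\Pr[v\text{ is not dominated}]\le J^J(7/f^2)^{J/3}=(7J^3/f^2)^{R}\le f^{-R}\le n^{-2}.$$

So some list and some $J$ positions in it yield a dominating set. This choice is described by $O(L+Jh)=O(L)$ bits. We try all choices and use the first that dominates every node. ∎

### 3.2 Simulating a local MIS algorithm in small space

**Lemma 9** (after [9, 8]). *Let $H$ have maximum degree at most $\lambda$, where $L\le\lambda\le2^{O(r)}$. A seed of $O(\log^2\lambda)$ bits determines an independent set of $H$ that dominates each node with probability at least $1-1/\lambda$. Membership can be evaluated with $O(\log n)$ scratch space by a recursion of depth $O(\log\lambda)$ that moves along edges of $H$ and keeps $O(\log\lambda)$ bits per call.*

*Proof.* Run $T=O(\log\lambda)$ rounds. Each remaining node has a probability $p(v)$, initially $1/4$. Let $d(v)$ be the sum of $p$ over its remaining neighbors, and call $v$ *light* if $d(v)<1/4$.

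In each round, every remaining node $v$ is marked with probability $p(v)$. A marked node with no marked neighbor joins the set, and it and its neighbors are removed. Light nodes replace $p$ by $\min\{2p,1/4\}$, and the others halve $p$.

Each round uses a fresh seed from Lemma 2, with $k=2$, $b=T+2$ and $\delta=2^{-2b}/10$. The probability that one or two given nodes are marked is then within a factor $1\pm\frac1{10}$ of its ideal value. The seeds have total length $O(T^2)$. A node's state is determined by the previous states within distance two, using sums of $O(T)$ bits. This gives the stated recursion.

Fix $v$. Call a round *golden* if the remaining light nodes of $N[v]$ have total probability at least $1/40$. In such a round, some subset $W$ of them has total probability in $[1/40,1/4]$. A node $u\in W$ is the only marked node of $W\cup N(u)$ with probability at least $(0.9-1.1/2)\,p(u)$. These events are disjoint, so $v$ is removed with probability at least $1/120$.

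While $v$ remains, write $p=p(v)$ and $d=d(v)$, and consider $\psi=\max\{d,1/6\}^4/p$. Initially $\psi\le\lambda^4$, and always $\psi\ge2^{-9}$. Any round multiplies $\psi$ by at most $32$. In a round that is not golden, the new value of $d$ is at most $d/2+3/80$, and there are two cases.

- If $d\ge1/4$, the new value is at most $2d/3$, and $p$ halves. So $\psi$ is multiplied by at most $2(2/3)^4<1/2$.
- If $d<1/4$, the new value is below $1/6$. Also $v$ is light, so $p<1/40$ and $p$ doubles. So $\psi$ is at least halved.

A node that remains for $T$ rounds thus has at least $(T-4\log\lambda-9)/6$ golden rounds. For a suitable $T=O(\log\lambda)$, it survives that many with probability at most $1/\lambda$. ∎

### 3.3 Completing the 2-ruling set computation

For small degrees, we run Lemma 9 several times on the same graph and spend one hop on merging the results.

**Theorem 10.** *A 2-ruling set of a graph with maximum degree $2^{O(\sqrt{\log n})}$ can be computed deterministically in $O(\log n)$ space.*

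*Proof.* Apply Lemma 9 with $\lambda=\max\{\Delta,2^r\}$. Its seed and its evaluation both take $O(L)$ bits. By Lemma 1, there is a list of $\lambda^{O(1)}$ seeds in which, for each node, at most a $2/\lambda$ fraction fail to dominate it.

Draw $J=\lceil3L/\log\lambda\rceil$ entries independently. They all fail at a given node with probability at most $(2/\lambda)^J\le n^{-2}$. The list and the positions take $O(L)$ bits, so exhaustive search finds $J$ independent sets whose union dominates every node. Lemma 3 computes an MIS of this union in $O(L)$ space, and that MIS is a 2-ruling set. ∎

For general graphs, the layered dominating set already costs one hop, so we compute an exact MIS of it.

**Theorem 11.** *A 2-ruling set of any graph can be computed deterministically in $O(\log^{5/4}n)$ space.*

*Proof.* Apply Theorem 8 with $h=\lceil L^{1/4}\rceil$, which takes $O(L^{5/4})$ space. Put $\lambda=f^{19}$ and $Q=\bigcup_tQ_t$. It suffices to find an MIS of $G[Q]$ in $O(Lh)$ further space.

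We build it in $5R$ phases. A node of $Q$ is *alive* if it is not yet dominated. It is *ready* if it is alive and has no alive neighbor in a layer of smaller index. Adjacent ready nodes lie in the same layer, so the ready nodes induce a graph of degree at most $\lambda$. Each phase runs Lemma 9 on this graph with a fresh seed and adds the resulting independent set.

Suppose that a node is alive at the end. Starting from it, go backwards through the phases. If the current node was ready in a phase, stay at it; it was left undominated in that phase. Otherwise, move to a neighbor in a smaller layer that was alive at the start of that phase. There are at most $R$ moves, and so at least $4R$ stays.

Such a sequence is specified by its starting node, the phases in which it moves, the layers it visits, and the ranks of its moves. There are at most $n\cdot2^{5R}\cdot2^R\cdot\lambda^{2R}$ possibilities. For a fixed sequence, the probability that the designated node is ready and left undominated at every stay is at most $\lambda^{-4R}$. So some node remains alive with probability at most
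$$n\,2^{6R}\lambda^{-2R}\le n\lambda^{-R}<1 .$$
The seeds have total length $O(Rh^2)=O(Lh)$. We try all of them until the result is maximal.

It remains to evaluate the process for given seeds. A node joins only after its neighbors in smaller layers have ceased to be alive. So the first nodes to dominate a node of $Q_t$ lie in layers of index at most $t$, and the recursion never needs to move to a larger layer.

The recursion has depth $O(R\log\lambda)=O(L)$. Each call keeps $O(h)$ bits, apart from the ranks for moves between layers. Those ranks telescope to $O(R\log\lambda)=O(L)$ bits. The total is $O(Lh)$. ∎

## 4 3-Ruling Sets in Logarithmic Space

For $h=r$, Theorem 8 runs in logarithmic space, and Theorem 10 applies to each of its layers. Solving the layers separately and merging them would give a 4-ruling set. We save a hop by first covering the nodes that have many neighbors in one layer.

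**Lemma 12.** *Let $\lambda$ be a power of two with $2^r\le\lambda\le2^{O(r)}$, and let $H$ have maximum degree at most $\lambda$. Given at most $n$ sets of nodes of $H$, each of size at least $\lambda^8$, an independent set meeting all of them can be computed in $O(\log n)$ space.*

*Proof.* Mark each node with probability $\lambda^{-3}$, and keep the marked nodes that have no marked neighbor. Assume first that the marks are independent.

Each given set contains at least $\lambda^8/(\lambda^2+1)$ nodes with pairwise disjoint closed neighborhoods. From these, form $2r$ disjoint groups of $\lambda^5$ nodes. For a group $W$, let $Z_W$ count its marked nodes, and let $K_W$ count the edges at $W$ with both ends marked. Then $\mathbb EZ_W=\lambda^2$, $\operatorname{Var}Z_W\le\lambda^2$ and $\mathbb EK_W\le1$.

If no node of $W$ is kept, then $K_W\ge Z_W$. In that case either $Z_W\le\lambda^2/2$ or $K_W\ge\lambda^2/2$, so the nonnegative quantity
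$$\Pi_W=\frac{4(Z_W-\lambda^2)^2}{\lambda^4}+\frac{2K_W}{\lambda^2}$$
is at least $1$. Also $\mathbb E\Pi_W\le6/\lambda^2\le1/\lambda$. Different groups involve disjoint sets of marks, so
$$\mathbb E\prod_W\Pi_W\le\lambda^{-2r}\le n^{-2}.$$

This product is a polynomial of degree at most $4r$ in the marks. The absolute values of its coefficients sum to $\lambda^{O(r)}=n^{O(1)}$. Now generate the marks by Lemma 2, with $k=4r$, $b=3\log\lambda$ and a small enough $\delta=n^{-O(1)}$. The expectation stays at most $2n^{-2}$, and it bounds the probability of missing the given set. The seed has $O(L)$ bits. By a union bound some seed meets all the sets, and we find one by exhaustive search. ∎

**Theorem 13.** *A 3-ruling set of any graph can be computed deterministically in $O(\log n)$ space.*

*Proof.* Apply Theorem 8 with $h=r$. Then $R=O(r)$ and $\lambda=f^{19}=2^{19r}$. Call a node $w$ of $Q=\bigcup_tQ_t$ a *hub* if $|N(w)\cap Q_t|\ge\lambda^8$ for some $t$.

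For each $t$, apply Lemma 12 to $G[Q_t]$ and to those sets $N(w)\cap Q_t$ that have size at least $\lambda^8$. This gives independent sets $I_t\subseteq Q_t$ whose union dominates all hubs. Lemma 3 computes an MIS $I$ of this union in $O(L+R\log\lambda)=O(L)$ space. Every hub is within distance two of $I$.

Let $Q'$ consist of the nodes of $Q$ at distance at least three from $I$. It contains no hub, so $G[Q']$ has maximum degree at most $(R+1)\lambda^8=2^{O(r)}$. Theorem 10 gives a 2-ruling set $I'$ of $G[Q']$.

The set $I\cup I'$ is independent and lies within distance two of every node of $Q$. Since $Q$ dominates $G$, it is a 3-ruling set. The algorithm is a composition of a constant number of logarithmic-space steps. ∎

### 4.1 Two consequences

**Corollary 14.** *Each of the following can be computed in deterministic logarithmic space.*

- *(i) For any constant $k$, a set of nodes at pairwise distance greater than $k$ that lies within distance $3k$ of every node.*
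- *(ii) A 6-approximation to metric $k$-center, given $k$ and an integer distance matrix.*

*Proof.* For (i), apply Theorem 13 to the power graph $G^k$.

For (ii), use the threshold method of Hochbaum and Shmoys [14]. For each entry $\rho$ of the matrix, compute a 3-ruling set of the graph that joins points at distance at most $2\rho$. Take the smallest $\rho$ for which this set has at most $k$ points. When $\rho$ is the optimal radius, an independent set has at most one point in each optimal cluster. So the chosen $\rho$ is at most the optimum, and the set covers all points within radius $6\rho$. ∎

## 5 Conclusions and Future Work

The sparsity behind Sample-and-Gather can be spent on memory: three hops suffice for deterministic logarithmic space on every graph. We do not know whether two hops suffice, and our methods give no new bound for MIS.

The exponent $5/4$ balances two costs. Our bound on the error of the weight process grows by a constant factor per iteration, so we restart the simulation every $\sqrt{\log n}$ iterations. An exact MIS of a $\lambda$-layered dominating set costs us $O(\log n\log\lambda)$ space. Reducing either cost would improve the bound for 2-ruling sets.
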